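# Model reduction of irreversible evolution problems via time-augmented autoencoders: exact dissipative latent dynamics and convergence analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a parametric evolution problem can be reduced exactly, through an autoencoder, to a small ordinary differential equation (ODE) with negative one-sided Lipschitz constant. The encoder receives the current state and the current time. Trajectories may merge, as they do in the presence of shocks. On a bounded time interval, such a reduction with a Hölder continuous decoder exists if and only if the problem is forward unique, its solutions are uniformly Hölder continuous in time, and its set of trajectories has finite box dimension $D$. On the half-line one must add uniform exponential convergence to a common limit. The reduced ODE is autonomous, has a continuous right-hand side, and has at most $72(D+1)^2$ components. The result covers entropy solutions of scalar conservation laws on bounded time intervals, for Lipschitz families of data of bounded variation. It yields an algebraic error bound, with a very small exponent, for the fully approximated model. We also show that Lipschitz regularity is in general impossible, and that finite topological dimension does not suffice for a stable reduction.

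## 1 Introduction

Many applications require the solution of one evolution problem for a large number of parameter values. Autoencoders reduce this cost by compressing the state to a few latent variables, which are advanced by a small ODE and then decoded [1, 2, 3]. They are especially attractive for problems dominated by transport and shocks, where linear reduced spaces perform poorly [4].

The static side of the method is well understood. Embedding theorems bound the latent size in terms of the dimension of the solution set [5, 6]. The dynamic side rests on assumptions. Farenga et al. [2] and Ballini et al. [3] prove convergence when the decoder and the latent right-hand side are Lipschitz continuous. The nonlinear stability analysis in [3] also needs a negative one-sided Lipschitz constant. Its authors note that the reduction need not produce one, and they suggest a penalty term in the loss. They leave non-injective parameter-to-solution maps, and the general relation between autoencoder and stability, to future work. Error propagation in such models has since been examined in [7, 8].

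These issues meet in irreversible problems. A shock can absorb a perturbation in finite time, after which two different solutions coincide. An encoder assigns them the same latent state, so the latent trajectories merge as well. No Lipschitz ODE behaves in this way. A one-sided Lipschitz ODE can, and this weaker condition is the one that controls the growth of errors [9]. The question is whether such a reduced model exists at all.

The closest results known to us do not answer it. Finite-dimensional ODEs on attractors are constructed in [10, 11]. The construction in [10] lacks uniqueness, and the one in [11] concerns invertible dynamics. Brenier [12] rewrites scalar conservation laws as dissipative equations, but in an infinite-dimensional Hilbert space.

We give necessary and sufficient conditions for an exact dissipative reduction with a Hölder decoder. Time is appended to the input of the encoder, as is also proposed in [3], but the parameters of the initial condition are not. If they were, $e^{-t}(1,\mu)$ would be a valid latent state. Our encoder must instead forget exactly what the dynamics forgets, and the latent distances must decrease while it does so. The result is an existence theorem: its constants are far from practical, and it says nothing about training.

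The proof borrows several devices. These are the cyclic reuse of coordinates across scales from Assouad [13], shifted partitions from Ostrand [14], the crossing-point formula of Sugeno [15], and normal perturbations from Nash [16]. Its scalar building blocks move like sticky particles [17].

Section 2 states the problem and the main theorem. Section 3 builds the latent variables, and Section 4 derives their ODE and completes the proof. Section 5 treats the fully approximated problem, and Section 6 presents three examples.

## 2 Problem setup

Let $H$ be a Banach space, $\mathcal P$ a compact metric space of parameters, and $I=[0,T]$ or $I=[0,\infty)$. We are given a continuous solution map $u:I\times\mathcal P\to H$. Parameters that enter the equation, rather than the initial condition, are regarded as part of the state. We set
$$\mathcal U=\{u(\cdot\,;\mu):\mu\in\mathcal P\},\qquad \mathcal M=\{(t,u(t)):t\in I,\ u\in\mathcal U\},$$
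and give $\mathcal U$ the distance $\sup_{t\in I}\|u(t)-v(t)\|$.

**Definition 1 (Exact reduced model).** An exact reduced model of size $n$ consists of continuous maps $\Psi':\mathcal M\to\mathbb R^n$, $\Psi:\mathbb R^n\to H$ and $F_n:\mathbb R^n\to\mathbb R^n$. For every $u\in\mathcal U$, the function $u_n(t)=\Psi'(t,u(t))$ must satisfy
$$\dot u_n=F_n(u_n),\qquad u(t)=\Psi(u_n(t)).$$
The model is *stable* with constant $\nu\in\mathbb R$ if
$$\langle F_n(z)-F_n(z'),z-z'\rangle\le\nu|z-z'|^2\qquad\text{for all }z,z'\in\mathbb R^n.$$
It is *dissipative* if this holds with $\nu<0$.

In a stable model, any two solutions of the $n$-ODE satisfy
$$|z(t)-z'(t)|\le e^{\nu(t-s)}|z(s)-z'(s)|,\qquad t\ge s.\tag{1}$$

We consider the following conditions, for all $u,v\in\mathcal U$ and some $C_0>0$, $\kappa\in(0,1]$.

- **(H1)** If $u(t)=v(t)$, then $u(s)=v(s)$ for all $s\ge t$.
- **(H2)** $\|u(t)-u(s)\|\le C_0|t-s|^\kappa$ for all $s,t\in I$.
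- **(H3)** $\mathcal U$ has finite upper box dimension $D$.
- **(H4)** There is $u_\infty\in H$ such that $\|u(t)-u_\infty\|\le C_0e^{-\kappa t}$ for all $t\in I$.

Condition (H4) is automatic when $I$ is bounded. If $\mathcal P\subset\mathbb R^{a-1}$ and the trajectory depends Lipschitz continuously on $\mu$, then $D\le a-1$.

**Theorem 1 (Exact dissipative reduction).** *A dissipative exact reduced model with a Hölder continuous decoder exists if and only if (H1)–(H4) hold. In that case, for every $\nu<0$ there is such a model with constant $\nu$ and size*
$$n\le72(D+1)^2,$$
*whose latent trajectories have uniformly bounded second derivatives. If in addition $\sup_{s\ge t}\|u(s)-v(s)\|\le C_0\|u(t)-v(t)\|^\kappa$ for all $u,v,t$, its encoder is Hölder continuous too.*

**Remark 1.** The time input cannot be dropped from this statement. A time-independent encoder would send two steady states to two zeros of $F_n$, which is impossible for $\nu<0$.

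### 2.1 Detailed outline

- **Proposition 1.** There is a separating family of sensors such that, at each resolution and on each trajectory, at most $2D$ of them take values off a grid.
- **Proposition 2.** Any number of such sensors can be stored in a bounded number of scalar variables. Each sensor can then be erased at its own time without increasing any distance.
- **Proposition 3.** We use one block of variables for each resolution. For a given pair of states, only three consecutive blocks matter.
- **Propositions 4 and 5.** The sum of the blocks solves an autonomous dissipative ODE on $\mathbb R^n$.
- **Theorem 2.** The fully approximated model converges with no bound on the Lipschitz constants of the networks.
- **Theorem 3.** A solution set of topological dimension two may have no stable exact model of any size.

## 3 Autoencoder-based dimensionality reduction

We begin with the sufficiency part of Theorem 1. We may take $I=[0,\infty)$, since a problem on $[0,T]$ can be continued by $u(t)=e^{T-t}u(T)$ without affecting the hypotheses. By rescaling time, it is enough to obtain $\nu=-1/2$.

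Set $m=\lfloor2D\rfloor$ and $q=100(m+1)$. Let $1/r$ be a large integer, and define
$$r_k=r^{q^k}\quad(k\ge0),\qquad\tau_k=r_{k-3}\quad(k\ge3).$$
Until the end of Section 4.1, $C$ and the constants in $O(\cdot)$ depend only on $m$, and $r$ is small enough to absorb them. Since $D<(m+1)/2$, we may also assume that $\mathcal U$ has a $\rho$-net of at most $\rho^{-(m+1)/2}$ points for every $\rho\le r$.

### 3.1 Sensors

A *sensor* with time $t_b$ is a continuous function $b:\mathcal U\to[0,1]$ that depends only on $u(t_b)$.

**Proposition 1 (Sensors in general position).** *There are finite families of sensors $\mathcal B_3\subset\mathcal B_4\subset\cdots$, with $|\mathcal B_k|\le1/r_k$, that have the following properties.*

1. *$\mathcal U$ is a union of at most $r_k^{-4(m+1)}$ pieces. On each piece, all but at most $m$ sensors of $\mathcal B_k$ are constant with value in $r_k\mathbb Z$, and the others vary by at most $2r_k$.*
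2. *If $s\in\tau_k\mathbb Z\cap[0,1/\tau_k]$ and $\|u(s)-v(s)\|\ge3\tau_k$, then $|b(u)-b(v)|=1$ for some $b\in\mathcal B_k$ with $t_b=s$.*
3. *If $b\in\mathcal B_k$ and $\|u(t_b)-v(t_b)\|\le r_k^8$, then $|b(u)-b(v)|\le r_k$.*

*Proof.* At level $k$ we add one sensor for each time $t_b\in\tau_k\mathbb Z\cap[0,1/\tau_k]$ and each point $w$ of a $\tau_k$-net of $\mathcal U$. Then $|\mathcal B_k|\le\tau_k^{-m-3}\le1/r_k$. The sensor is
$$b(u)=\pi_b\big((-\infty,g_b(u)]\big),\qquad g_b(u)=\|u(t_b)-w(t_b)\|,$$
where $\pi_b$ is a non-atomic probability measure on $[\tau_k,2\tau_k]$. Every such choice gives property 2, by taking $w$ within $\tau_k$ of $u$.

We construct the measures from nested intervals. Put $\lambda_k=r_k^8$. A sensor added at level $k$ starts with one parent interval $[\tau_k,\tau_k+\lambda_{k-1}]$ of mass $1$. The parents of an older sensor are its children from level $k-1$, which have length $\lambda_{k-1}$ and mass $r_{k-1}$.

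Divide each parent into slots of length $\ell=\lambda_{k-1}r_k\ge r_k^{1.1}$. Use as many slots as the mass of the parent divided by $r_k$. In each of them place one child of length $\lambda_k$ and mass $r_k$, at distance $\omega_b$ from the left end. The offsets $\omega_b$, $b\in\mathcal B_k$, are independent and uniform in $[0,\ell/2]$. Distinct children of one sensor are at least $\ell/4$ apart, which gives property 3.

Fix a $\lambda_k$-net of $\mathcal U$ with at most $r_k^{-4(m+1)}$ points. Call $b$ *exceptional* for a net point $v$ if $g_b(v)$ is within $\lambda_k$ of a child. This has probability at most $12\lambda_k/\ell\le r_k^6$. The probability that some net point has more than $m$ exceptional sensors is therefore at most
$$r_k^{-4(m+1)}\big(|\mathcal B_k|\,r_k^6\big)^{m+1}\le r_k^{m+1}<1.$$
Fix offsets for which this does not happen, and pass to the next level. The nested intervals define the measures $\pi_b$.

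The pieces are the balls of radius $\lambda_k$ around the net points. Since $g_b$ is 1-Lipschitz, a non-exceptional sensor is constant on the piece, with value in $r_k\mathbb Z$. The others vary by at most $2r_k$ by property 3. ∎

### 3.2 Scalar latent variables

**Proposition 2 (Ordered storage).** *Let $c_1,\dots,c_L$ be continuous real functions on $\mathcal U$, with assigned times $t_1\ge\dots\ge t_L$. Suppose that $\mathcal U$ is a union of $M$ pieces, on each of which all but at most $m$ of the $c_j$ are integer constants and the others vary by at most $2$. Let $1/\eta\ge8(2m+1)$ be an integer.*

*Then there are $(m+1)(2m+1)$ pairs $(\zeta,\theta)$, with $\zeta:\mathcal U\to[0,1]$ continuous and $\theta:(0,1]\to\{t_1,\dots,t_L\}$ a step function, that have the following property. For $u,v\in\mathcal U$ and $t\in\mathbb R$, put*
$$\rho=\min\Big\{1,\max_{t_j\ge t}|c_j(u)-c_j(v)|\Big\},$$
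*where an empty maximum is zero. Let $\ell(\zeta,\theta)$ be the measure of the set of $s$ between $\zeta(u)$ and $\zeta(v)$ with $\theta(s)\ge t$. Then*
$$\frac{\rho-4(2m+1)\eta}{5^mLM}\le\max_{(\zeta,\theta)}\ell(\zeta,\theta)\le\frac\rho\eta.\tag{2}$$

*Proof.* The pairs are indexed by a threshold $\vartheta=2i\eta$, $1\le i\le2m+1$, and a rank $p\in\{1,\dots,m+1\}$.

*Step 1: words.* For $l\in\mathbb Z$, define the label $\Lambda(x)=l$ on $[l-\vartheta,l+\vartheta)$ and $\Lambda(x)=l+\frac12$ on $[l+\vartheta,l+1-\vartheta)$. Define $\Lambda^*(x)=l$ on the first interval and $\Lambda^*(x)=\eta\lfloor x/\eta\rfloor$ on the second. Both functions are nondecreasing.

To $c\in\mathbb R^L$ associate a word $W(c)\in\mathbb R^L$. Its $j$-th letter is

- $\Lambda(c_j)$, if fewer than $p-1$ of the preceding letters are non-integers;
- $\Lambda^*(c_j)$, if exactly $p-1$ of them are;
- $0$ otherwise.

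The first $j$ letters depend only on $c_1,\dots,c_j$. If $c\le c'$ componentwise, then $W(c)\le W(c')$ lexicographically, as one sees at the first differing letter.

*Step 2: tests.* The vectors $c(u)$, $u\in\mathcal U$, have at most $5^mM$ label sequences, each with at most $m$ non-integer labels. Consider all $c\in\mathbb R^L$ with one of these label sequences, and list the distinct nonempty prefixes of their words. The number $K$ of prefixes is at most $5^mLM/\eta$. For $p=m+1$ these words equal their label sequences, so $K\le5^mLM$.

A listed prefix $w$ of length $j$ defines a *test* with time $t_j$, namely the set
$$\{c:\text{the first }j\text{ letters of }W(c)\text{ are lexicographically}\ge w\}.$$
Membership depends only on $c_1,\dots,c_j$ and is preserved when they increase. The tests are preimages of upper sets of a total order, so they are nested.

Arrange the tests from largest to smallest, and assign them to $K$ consecutive equal subintervals of $(0,1]$. Let $A(s)$ be the test at $s$ and $\theta(s)$ its time. We say that $u$ *passes* $s$ if
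$$c(u)-\eta s\,(1,\dots,1)\in A(s).$$
The passed values form an initial interval of $(0,1]$. Let $\zeta(u)$ be its length.

*Step 3: upper bound.* Suppose that $\zeta(u)<s<s'<\zeta(v)$ and $\theta(s)\ge t$. Then $c(v)-\eta s'(1,\dots,1)\in A(s')\subset A(s)$. If we had $\eta(s'-s)\ge\max_{t_j\ge t}|c_j(u)-c_j(v)|$, then $u$ would pass $s$, which it does not. This proves the upper bound in (2). The choice $t=t_L$ shows that $\zeta$ is continuous.

*Step 4: lower bound.* We may assume $\rho>0$. Call $x$ *clean* if $\Lambda$ is constant on $[x-\eta,x]$. An integer is clean for every threshold, and any other number is clean for all but at most one. The vectors $c(u)$ and $c(v)$ have at most $2m$ non-integer entries in total. Hence we can fix a threshold for which all their entries are clean. The shifts in Step 2 then change none of their labels.

Let $j$ attain the maximum in the definition of $\rho$. There are three cases.

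- The two label sequences first differ at some $j'\le j$. Take $p=m+1$ and the test given by the larger of the two prefixes of length $j'$. Throughout its subinterval, one trajectory passes and the other does not. Since $t_{j'}\ge t$, we get $\ell\ge1/(5^mLM)$.
- The labels agree up to $j$, and the $j$-th is an integer. Then $\rho\le2\vartheta\le4(2m+1)\eta$, and there is nothing to prove.
- The labels agree up to $j$, and the $j$-th is the $p$-th non-integer label, where $p\le m$. Take this rank, and suppose that $c_j(u)<c_j(v)$. For each $x\in\eta\mathbb Z\cap(c_j(u),c_j(v)-\eta]$, the common prefix of length $j-1$ followed by $x$ is listed. Throughout its subinterval, $v$ passes and $u$ does not. There are at least $\rho/\eta-2$ such $x$, so $\ell\ge(\rho-2\eta)/(5^mLM)$. ∎

### 3.3 Blocks of latent variables

For each $k\ge3$, apply Proposition 2 with $\eta=r_{k+2}$ to each of the three families
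$$\big(b/r_k\big)_{b\in\mathcal B_k},\qquad\big(\sin(2\pi b/r_{k+1})\big)_{b\in\mathcal B_k},\qquad\big(\cos(2\pi b/r_{k+1})\big)_{b\in\mathcal B_k},$$
with the times $t_b$. Proposition 1 supplies the hypotheses, with $L\le1/r_k$ and $M\le r_k^{-4(m+1)}$. We obtain $n_0=3(m+1)(2m+1)$ pairs $(\zeta,\theta)$.

Fix a smooth nondecreasing function $\Gamma$ that vanishes on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and equals $e^{-1/(x-1)}$ just to the right of $1$. Then $\Gamma'\le C\,\Gamma^{1-\gamma}$ with $\gamma=1/(2q^4)$. The block $B_k(t,u)\in\mathbb R^{n_0}$ has the components
$$r_{k+1}^{1/4}\int_0^{\zeta(u)}\Gamma\Big(\frac{\theta(s)-t}{\tau_k}\Big)\,ds.\tag{3}$$
Since $r_{k+1}^{1/4}\le r_k^{25}$, we have
$$|B_k|,\ |\dot B_k|,\ |\ddot B_k|\le r_k^{24}.\tag{4}$$

Fix $u,v\in\mathcal U$, and write $\delta f=f(\cdot,v)-f(\cdot,u)$. Each component of $\delta B_k$ is, up to a fixed sign, the integral of a nonnegative function that decreases with $t$. Therefore
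$$\langle\delta\dot B_k,\delta B_k\rangle\le0.\tag{5}$$

Now fix $t\ge0$ and put
$$S=\sup_j|\delta B_j(t)|,\qquad X_j=\sup_{s\ge t}\big(|\delta B_j(s)|+|\delta\dot B_j(s)|\big),$$
$$d_j=\max\{|\delta b|:b\in\mathcal B_j,\ t_b\ge t+\tau_j\}.$$
The sequence $d_j$ is nondecreasing. The upper bound in (2), applied at time $t+\tau_j$, gives
$$X_j\le r_{j+2}^{-2}\,d_j.\tag{6}$$

For a lower bound, let $b\in\mathcal B_l$ have $t_b\ge t+2\tau_l$, and put $x=|\delta b|$. Then
$$|\delta B_l(t)|\ge\begin{cases}r_{l+1}^{-1/2}\,x&\text{if }r_{l+2}/2<x\le r_{l+1}/2,\\[2pt] r_{l+1}^{1/2}\,x&\text{if }x>r_{l+1}/2.\end{cases}\tag{7}$$
To see this, apply (2) at time $t+2\tau_l$. In the first case, one of the trigonometric families has $\rho\ge x/r_{l+1}$. In the second, the first family has $\rho\ge x$. In both cases $\rho\ge8(2m+1)r_{l+2}$, so
$$|\delta B_l(t)|\ge r_{l+1}^{1/4}\,r_l^{4m+6}\rho\ge r_{l+1}^{1/2}\rho.$$

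**Proposition 3 (Three active blocks).** *Suppose that $S>0$. Let $k$ be the least integer $k\ge4$ with $S\ge r_{k+2}^2$, and let $\mathcal J=\{k-1,k,k+1\}$. Then*
$$X_j\le r_{k-1}^{-1}S\quad(j\in\mathcal J),\qquad X_j\le r_{\max(j,k)}^{10}\,S\quad(j\notin\mathcal J).$$

*Proof.* For $j\ge k+2$, use (4) and $S\ge r_j^2$.

For $j\in\mathcal J$, we have $|\delta B_j(s)|\le S$ for $s\ge t$, by (5). Hölder's inequality and $\Gamma'\le C\Gamma^{1-\gamma}$ give
$$|\delta\dot B_j(s)|\le C\tau_j^{-1}S^{1-\gamma}\le Cr_{k-2}^{-2}S,$$
because $\tau_j\ge r_{k-2}$ and $S^\gamma\ge r_{k+2}^{2\gamma}=r_{k-2}$.

Finally, let $3\le j\le k-2$. Then $k\ge5$, so $S<r_{k+1}^2$. If $d_{k-1}=0$, then $X_j=0$ by (6). Otherwise take a sensor $b$ that attains $x=d_{k-1}$. It satisfies $t_b\ge t+2\tau_l$ for every $l\ge k$. The second line of (7), with $l=k$, excludes $x>r_{k+1}/2$. Hence the first line applies for some $l\ge k$, and it gives $d_{k-1}\le r_{k+1}^{1/2}S$. By (6),
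$$X_j\le r_k^{-2}r_{k+1}^{1/2}S\le r_k^{10}S.\qquad∎$$

## 4 ODE dimensionality reduction

### 4.1 The encoder

Let $\mathbb R^n=\mathbb Re_0\oplus(\mathbb R^{n_0})^3$, with $e_0$ a unit vector. Thus
$$n=9(m+1)(2m+1)+1\le72(D+1)^2.$$
We regard $B_k$ as taking values in the copy of $\mathbb R^{n_0}$ numbered $k\bmod3$. Any three consecutive blocks are then mutually orthogonal.

An autonomous ODE also requires us to compare states at different times. For this reason we turn each block so that it is almost normal to the latent velocity. For $w$ near $e_0$, let $Q(w)$ be the orthogonal reflection that exchanges $-e_0$ and $w/|w|$. It is smooth in $w$ and maps $e_0^\perp$ onto $w^\perp$. Moreover, $Q(e_0)$ is the identity on $e_0^\perp$.

Put $h_k=r_k^{10}$ and $P_2=e_0$. For $k\ge3$, suppressing the argument $u$, define
$$Q_k(t)=Q\Big(P_{k-1}(t)-\frac{P_{k-1}(t+h_k)-P_{k-1}(t)}{h_k}\Big),\qquad P_k=P_{k-1}+Q_kB_k.$$

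All $C^i$ norms below are taken in $t$, uniformly in $u$. If $\|P_{k-1}-e_0\|_{C^2}\le r$, then $|\dot Q_k|\le Cr$ and $|\ddot Q_k|\le C/h_k$. By (4),
$$\|Q_kB_k\|_{C^2},\quad\|Q_k\dot B_k\|_{C^1},\quad\|\dot Q_kB_k\|_{C^1}\le r_k^{10}.\tag{8}$$
These bounds sum to less than $r$, so they hold for all $k$ by induction. The limit $P=\lim P_k$ satisfies $\|P-e_0\|_{C^2}\le r$. With $w=P-\dot P$, we also have
$$|Q_k-Q(w)|\le Cr_k^{10}.\tag{9}$$

The latent state is $E=e^{-t}P$. It satisfies
$$\dot E=-E+R+\sum_{j\ge3}V_j,\qquad R=e^{-t}\sum_{j\ge3}\dot Q_jB_j,\qquad V_j=e^{-t}Q_j\dot B_j.\tag{10}$$

**Proposition 4 (Two-point estimates).** *Let $u,v\in\mathcal U$ and $0\le t\le t'$. Put $\sigma=1-e^{t-t'}$ and $[f]=f(t',v)-f(t,u)$. Then*
$$\tfrac12(S+\sigma)\le e^t\,|[E]|\le2(S+\sigma),\tag{11}$$
*and*
$$|[R]|\le Cr\,|[E]|,\qquad|[V_j]|\le Cr_j^{-1}|[E]|,\qquad\langle[V_j],[E]\rangle\le r_{j-2}\,|[E]|^2.\tag{12}$$

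*Proof.* Suppose first that $S>0$, and take $k$ and $\mathcal J$ from Proposition 3. Undifferenced quantities are evaluated on $v$.

*Step 1: equal times.* Let $Y_j=\sup_{s\ge t}(|\delta P_j(s)|+|\delta\dot P_j(s)|)$, so that $Y_2=0$. On $[t,\infty)$ we have $|\delta Q_j|+|\delta\dot Q_j|\le CY_{j-1}/h_j$. By (4), the differences
$$\delta(Q_jB_j)-Q_j\,\delta B_j,\qquad\delta(Q_j\dot B_j)-Q_j\,\delta\dot B_j,\qquad\delta(\dot Q_jB_j)-\dot Q_j\,\delta B_j\tag{13}$$
are each at most $r_j^{10}Y_{j-1}$ in norm. Thus $Y_j\le(1+3r_j^{10})Y_{j-1}+2X_j$, and so $Y_j\le C\sum_{i\le j}X_i$.

By Proposition 3, $Y_j\le r_k^9S$ for $j\le k-2$, and $Y_j\le Cr_{k-1}^{-1}S$ for all $j$. Each difference in (13) is therefore at most $r_{\max(j,k)}^9S$.

Put $\bar Q=Q(w(t))$ and $\beta=\sum_{j\in\mathcal J}\delta B_j(t)$. The supremum defining $S$ is attained in $\mathcal J$, so $S\le|\beta|\le\sqrt3\,S$. From (9), (13) and Proposition 3 we obtain, at time $t$,
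$$\delta P=\bar Q\beta+O(r_{k-1}^{10}S),\qquad\sum_j\delta(\dot Q_jB_j)=O(rS),\tag{14}$$
$$\delta(Q_j\dot B_j)=\begin{cases}\bar Q\,\delta\dot B_j+O(r_{k-1}^9S)&j\in\mathcal J,\\ O(r_j^9S)&j\notin\mathcal J.\end{cases}\tag{15}$$

*Step 2: different times.* For any $f$ that is $C^1$ in time,
$$e^t\,[e^{-(\cdot)}f]=\delta f(t)-\int_t^{t'}e^{t-s}(f-\dot f)(s)\,ds.$$
Here $\int_t^{t'}e^{t-s}ds=\sigma$ and $\int_t^{t'}(s-t)e^{t-s}ds\le\sigma^2$. The choice $f=P$ gives the two expansions
$$e^t[E]=\beta-\sigma e_0+O\big(r(S+\sigma)\big),\tag{16}$$
$$e^t[E]=\bar Q\beta-\sigma w(t)+O\big(r_{k-1}^{10}S+\sigma^2\big).\tag{17}$$
Since $\beta\perp e_0$, (16) proves (11). In the same way, (8) and (14) give
$$e^t[R]=O\big(r(S+\sigma)\big),\qquad e^t[V_j]=\delta(Q_j\dot B_j)+O(r_j^{10}\sigma).$$
With (11) and (15), this proves the first two bounds in (12), and the third for $j\notin\mathcal J$.

*Step 3: the active blocks.* Let $j\in\mathcal J$. The vector $\bar Q\,\delta\dot B_j$ is orthogonal to $w(t)$. By (5) and the orthogonality of the three blocks,
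$$\langle\bar Q\,\delta\dot B_j,\bar Q\beta\rangle=\langle\delta\dot B_j,\delta B_j\rangle\le0.$$
Moreover, $|\delta\dot B_j|\le\min\{r_{k-1}^{-1}S,\,2r_j^{24}\}$. Hence (15) and (17) yield
$$e^{2t}\langle[V_j],[E]\rangle\le Cr_{k-1}^9(S+\sigma)^2.$$
Since $j-2\le k-1$, the third bound follows from (11).

If $S=0$, then every $\delta B_j$ vanishes on $[t,\infty)$ by (5), and so does every $\delta P_j$. Step 2 then gives all the claims with $\beta=0$. ∎

If $u(t)=v(t)$, then (H1) and (6) give $S=0$, and so $E(t,u)=E(t,v)$. We may therefore define
$$\Psi'(t,u(t))=E(t,u).$$
On each bounded time interval, $E$ is continuous in $(t,\mu)$ on a compact set. Hence $\Psi'$ is continuous. By (12), $R$ and the $V_j$ are Lipschitz functions on the bounded set $\mathcal Z=\Psi'(\mathcal M)$.

### 4.2 The ODE of size $n$

We use two classical facts on monotone operators [18, Chapter II]. First, a monotone subset of $\mathbb R^n\times\mathbb R^n$ whose domain lies in a closed ball has a maximal monotone extension $\mathcal A$ with domain in the same ball. Second, for $h>0$, the map $(h\,\mathrm{Id}+\mathcal A)^{-1}$ is single-valued, monotone and Lipschitz on $\mathbb R^n$. The following consequence is standard.

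**Proposition 5 (Extension).** *Let $V:\mathcal Z\to\mathbb R^n$ be Lipschitz, with one-sided Lipschitz constant at most $\nu_0>0$. Then $V$ has a Lipschitz extension $\tilde V$ to $\mathbb R^n$, with one-sided constant at most $2\nu_0$, such that*
$$|\tilde V(z)|\le\sup_{\mathcal Z}|V|+2\nu_0\Big(|z|+\sup_{z'\in\mathcal Z}|z'|\Big).$$

*Proof.* The map $A(z)=2\nu_0z-V(z)$ is Lipschitz and strongly monotone on $\mathcal Z$. For small $h>0$, the set $\{(A(z),z-hA(z)):z\in\mathcal Z\}$ is therefore monotone. Extend it to a maximal monotone $\mathcal A$ with domain in the ball of radius $\sup|A|$. Then $\tilde A=(h\,\mathrm{Id}+\mathcal A)^{-1}$ extends $A$, is monotone and Lipschitz, and takes values in that ball. Put $\tilde V(z)=2\nu_0z-\tilde A(z)$. ∎

Extend each $V_j$ by Proposition 5, with $\nu_0=r_{j-2}$, and extend $R$ by Kirszbraun's theorem. Define
$$F_n(z)=-z+\tilde R(z)+\sum_{j\ge3}\tilde V_j(z).$$
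The series converges locally uniformly by (8) and Proposition 5, so $F_n$ is continuous. Its one-sided Lipschitz constant is at most
$$-1+Cr+2\sum_{j\ge3}r_{j-2}\le-\tfrac12.$$
By (10), the latent trajectories solve $\dot u_n=F_n(u_n)$. Their second derivatives are uniformly bounded because $\|P-e_0\|_{C^2}\le r$. Letting $t\to\infty$ in (10) shows that $F_n(0)=0$.

### 4.3 Regularity of the decoder and of the encoder

Constants may now depend on all the data. Put $\alpha=\kappa/q^5$, and suppose that $d=\|u(t)-v(t)\|>0$. Let $k\ge3$ be the least integer such that
$$2C_0(3\tau_k)^\kappa+3\tau_k\le d\qquad\text{and}\qquad t+3\tau_k\le1/\tau_k.$$
Choose $s\in\tau_k\mathbb Z\cap[t+2\tau_k,t+3\tau_k]$. By (H2), $\|u(s)-v(s)\|\ge3\tau_k$. Proposition 1(2) and (7) then give $S\ge r_{k+1}^{1/2}$.

If $k>3$, one of the two conditions fails at $k-1$. This gives $d\le C\tau_{k-1}^\kappa=Cr_{k-4}^\kappa$, using (H4) if it is the second condition that fails. If $k=3$, then $S$ is bounded below and $d$ is bounded above. In either case $d\le CS^{2\alpha}$.

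For $t'\ge t$, conditions (H2) and (H4) also give $\|v(t)-v(t')\|\le C\sigma^\kappa$ and $\|u(t)-v(t')\|\le Ce^{-\kappa t}$. By (11),
$$\|u(t)-v(t')\|\le C\min\{S+\sigma,\,e^{-t}\}^{2\alpha}\le C\,|[E]|^\alpha.$$
So $\Psi(E(t,u))=u(t)$ defines an $\alpha$-Hölder map on $\mathcal Z$. It extends to the closure of $\mathcal Z$, and then to an $\alpha$-Hölder map on $\mathbb R^n$ by Whitney's extension operator [19, Chapter VI, §2]. That construction applies unchanged to maps with values in a Banach space.

For the encoder, suppose that $\sup_{s\ge t}\|u(s)-v(s)\|\le r_l^8$ with $l\ge5$. Proposition 1(3) gives $d_j\le r_l$ for $j\le l$. Using (6) for $j\le l-3$ and (4) for $j\ge l-2$, we get $S\le r_{l-2}$. Hence
$$S\le C\sup_{s\ge t}\|u(s)-v(s)\|^{1/(8q^3)}.$$
Under the additional hypothesis of Theorem 1, this bound, (H2) and (11) show that $\Psi'$ is Hölder continuous. The sufficiency part is proved.

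### 4.4 Necessity of the hypotheses

Consider a dissipative exact model with an $\alpha$-Hölder decoder. If $u(t)=v(t)$, their latent states agree at time $t$. By (1) they agree afterwards, which gives (H1).

The field $F_n$ points inward on large spheres, so it has a zero $z_\infty$. The initial latent states form a compact set. By (1), the latent trajectories are uniformly bounded and converge to $z_\infty$ at a uniform exponential rate. This gives (H4). Their speeds are then uniformly bounded, which gives (H2).

Finally, (1) gives $\sup_t\|u(t)-v(t)\|\le C|u_n(0)-v_n(0)|^\alpha$. Hence $D\le n/\alpha$, which is (H3). This completes the proof of Theorem 1. ∎

## 5 Approximation of the $n$-ODE by neural networks

Take the model constructed above, with $\nu=-1/2$, and let $\mathbb B$ be the closed ball of radius $4$ centered at the origin of $\mathbb R^n$. Let $N_{\Psi'}$, $N_{F_n}$ and $N_\Psi$ be continuous approximations of $\Psi'$, $F_n$ and $\Psi$. We assume that the error of $N_{\Psi'}$ on the initial states is at most $\varepsilon_{\Psi'}\le1$. We also assume that the errors of the other two on $\mathbb B$ are at most $\varepsilon_{F_n}\le1$ and $\varepsilon_\Psi$. For $H=\mathbb R^N$, universal approximation makes all three errors as small as desired.

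With $t_k=k\Delta t$, the fully approximated problem for the implicit Euler scheme is
$$y^0=N_{\Psi'}(0,u(0)),\qquad y^{k+1}=y^k+\Delta t\,N_{F_n}(y^{k+1}).\tag{18}$$

**Theorem 2 (Global convergence).** *Assume (H1)–(H4). For every $\Delta t>0$, problem (18) has a solution in $\mathbb B$. Every solution in $\mathbb B$ satisfies*
$$\sup_{t_k\in I}\|u(t_k)-N_\Psi(y^k)\|\le C\,(\varepsilon_{\Psi'}+\varepsilon_{F_n}+\Delta t)^\alpha+\varepsilon_\Psi,$$
*where $\alpha$ is the Hölder exponent of $\Psi$, and $C$ is independent of $u$, $\Delta t$ and the networks. For forward Euler the same bound holds with $\sqrt{\Delta t}$ in place of $\Delta t$, provided that $\varepsilon_{\Psi'}$, $\varepsilon_{F_n}$ and $\Delta t$ are small enough.*

*Proof.* Since $F_n(0)=0$, we have $\langle N_{F_n}(y),y\rangle\le-8+4\varepsilon_{F_n}<0$ on $\partial\mathbb B$. Brouwer's theorem therefore gives a solution of each step in $\mathbb B$.

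Put $\xi^k=y^k-u_n(t_k)$. The local truncation error is at most $C\Delta t$, because $\ddot u_n$ is bounded. Multiplying the error equation by $\xi^{k+1}$ gives
$$(1+\Delta t/2)\,|\xi^{k+1}|\le|\xi^k|+\Delta t\,(\varepsilon_{F_n}+C\Delta t).$$
Thus $|\xi^k|\le\max\{\varepsilon_{\Psi'},\,2\varepsilon_{F_n}+2C\Delta t\}$, and the Hölder continuity of $\Psi$ gives the bound.

For forward Euler, as long as $y^k\in\mathbb B$, squaring the error equation gives
$$|\xi^{k+1}|^2\le(1-\Delta t/2)\,|\xi^k|^2+C\Delta t\,(\varepsilon_{F_n}^2+\Delta t).$$
By induction, $|\xi^k|\le C(\varepsilon_{\Psi'}+\varepsilon_{F_n}+\sqrt{\Delta t})$. When this quantity is small, the iterates remain in $\mathbb B$. ∎

When $I=[0,\infty)$, the estimate is uniform in time.

## 6 Examples

### 6.1 Example 1: scalar conservation laws

Consider entropy solutions of $\partial_tu+\operatorname{div}f(u)=0$ on a torus, for $t\in[0,T]$ and $f\in C^1$. Let $\mathcal P\subset\mathbb R^{a-1}$. Suppose that the initial data are bounded in $L^\infty\cap BV$ and depend Lipschitz continuously on $\mu$ in $H=L^1$.

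The solution semigroup is an $L^1$ contraction, and the solutions are uniformly Lipschitz in time [20, Chapter 6]. Hence all the hypotheses of Theorem 1 hold, with $D\le a-1$. There is an exact dissipative model of size $n\le72a^2$, with Hölder continuous encoder and decoder. This size does not depend on the space dimension or on the number and interactions of the shocks.

### 6.2 Example 2: a shock that absorbs a perturbation

Consider the inviscid Burgers equation with
$$u(0,x;\mu)=-\operatorname{sgn}(x)\big(1-\mu\,\mathbf 1_{\{|x|<1\}}\big),\qquad0\le\mu\le\tfrac12,$$
and take $H=L^1(-2,2)$. Two shocks travel inward with speed $1-\mu/2$. They join the stationary shock at the origin at time $t_\mu=1/(1-\mu/2)$. Therefore
$$\|u(t;\mu)-u(t;0)\|=2\mu\,(1-t/t_\mu)_+.$$
Theorem 1 applies on $[0,\infty)$.

**Proposition 6 (Lipschitz regularity is impossible).** *No exact reduced model of this problem has a locally Lipschitz $F_n$, and none has a locally Lipschitz decoder.*

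*Proof.* Fix $\mu>0$. The $C^1$ function $\xi(t)=u_n(t;\mu)-u_n(t;0)$ is nonzero for $t<t_\mu$ and vanishes for $t\ge t_\mu$. This contradicts backward uniqueness if $F_n$ is locally Lipschitz. It also gives $|\xi(t)|=o(t_\mu-t)$ as $t\uparrow t_\mu$. The decoded distance is proportional to $t_\mu-t$, so $\Psi$ is not locally Lipschitz. ∎

### 6.3 Example 3: a two-dimensional solution set with no stable reduction

In [3] the latent size is bounded in terms of the topological dimension of the solution set. For stable models of irreversible problems, no such bound holds.

**Theorem 3 (Topological dimension is not sufficient).** *There is a problem on $[0,1]$ whose solutions are uniformly Lipschitz in time, whose distances $\|u(t)-v(t)\|$ are nonincreasing, and whose set $\mathcal M$ has covering dimension $2$, but which has no stable exact reduced model of any size.*

*Proof.* Let $\mathcal C$ be the Cantor set and $\mathcal P=\mathcal C\times[0,1]$. Choose a continuous surjection $\pi:\mathcal C\to\mathcal P$, and put $f(c,s)=\pi(c)$. Then $f:\mathcal P\to\mathcal P$ is onto, and each of its fibers contains an arc. With $t_j=1-2^{-j}$ and $H=\ell^2(\mathbb N;\mathbb R^2)$, define
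$$u(t;\mu)=\big(2^{-j}(t_{j+1}-t)_+\,f^j(\mu)\big)_{j\ge0}.$$
The first two properties are clear.

For $t_j\le t<t_{j+1}$, the state determines $f^j(\mu)$ and is determined by it. The corresponding part of $\mathcal M$ is thus homeomorphic to $[t_j,t_{j+1})\times\mathcal P$. The part at $t=1$ is a point. By the countable sum theorem, $\dim\mathcal M=2$.

Suppose that a stable exact model of size $n$ exists. Let $Z_j\subset\mathbb R^n$ be the set of its latent states at time $t_j$, which is homeomorphic to $\mathcal P$. By (1), the latent evolution is a Lipschitz surjection $g_j:Z_j\to Z_{j+1}$. Each fiber of $g_j$ contains an arc, and so has positive Hausdorff measure $\mathcal H^1$.

Eilenberg's inequality [21, 2.10.25] states that, for a Lipschitz map between compact metric spaces,
$$\int^*_{Z_{j+1}}\mathcal H^1\big(g_j^{-1}(z)\big)\,d\mathcal H^k(z)\le C_k\operatorname{Lip}(g_j)^k\,\mathcal H^{k+1}(Z_j).$$
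Hence $\mathcal H^k(Z_{j+1})>0$ implies $\mathcal H^{k+1}(Z_j)>0$. Starting from $\mathcal H^1(Z_n)>0$, we reach $\mathcal H^{n+1}(Z_0)>0$. This is impossible in $\mathbb R^n$. ∎

By the Menger–Nöbeling theorem, this set $\mathcal M$ embeds in $\mathbb R^5$. The obstruction therefore comes from stability alone.

## 7 Conclusions

We have characterized the parametric problems that admit an exact dissipative reduced model with a Hölder decoder, when the encoder receives the state and the time. On bounded intervals, forward uniqueness, Hölder continuity in time and finite box dimension of the set of trajectories are necessary and sufficient. The class includes problems with shocks whose trajectories merge, for which no Lipschitz latent ODE exists. The negative one-sided Lipschitz constant sought in [3] is thus attainable without any reconstruction error.

Three questions remain open. Our latent size is quadratic in $D$, and we do not know whether linear size is possible. The exponent $\alpha=\kappa/q^5$ is very small, and the best exponent is unknown. Finally, Remark 1 rules out time-independent encoders in general, but not for problems whose solutions converge to a single equilibrium. We have not settled that case.
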